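# The cost of keeping historical data apart from a randomized trial: a quadratic threshold for prognostic scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Prognostic covariate adjustment uses historical controls only through a model that is fit without access to the trial outcomes. Existing theory suggests that this separation is free once the number of historical controls $n'$ grows in proportion to the trial size $n$, but it assumes a consistent prognostic model. Here we determine the cost of the separation without that assumption. We consider bounded, noisy outcomes, a constant treatment effect, and tests with strict type-I error control. For $n'\ge n$, the worst-case loss of power relative to a joint analysis of both datasets is of order $\min\{1,n/\sqrt{n'}\}$, up to an additive $O(n^{-1/2})$. The lower bound covers every summary of the historical data of up to $e^{cn}$ bits, followed by any valid analysis of the raw trial data. When $n'=o(n^2)$, there are examples in which no such procedure improves asymptotically on the unadjusted test, while a joint analysis comes arbitrarily close to the power of the true prognostic score. The matching upper bound needs only one score and a $z$-test. Separating the datasets is therefore asymptotically harmless in all of these problems exactly when $n'/n^2\to\infty$.

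## 1 Introduction

Randomized trials are expensive, and records of patients on standard care are often plentiful. Such records generally cannot stand in for randomized controls without sacrificing type-I error control or restricting how the two populations differ [2, 3]. They can, however, teach the analyst how to adjust for baseline covariates.

Schuler et al. [1] formalized this as prognostic covariate adjustment: a model trained on the historical controls assigns each trial subject a score, and the trial analysis adjusts for that score. They prove efficiency under a constant effect when $n=O(n')$ and the model converges to the true conditional mean. They also stress that the procedure is *modular*. One party can hold the historical data and build the model, while another holds the trial data and runs the analysis.

Later methods place externally trained predictions inside more flexible trial analyses [4, 5, 6]. Liao et al. [4] show that this can shrink remainder terms, and Seya and Taguri [7] show that estimating a convergent score has no first-order effect on the variance. For inconsistent models, the link between precision and prediction error is known for particular estimators [8] and for exactly unbiased ones [9]. None of these results measures the cost of modularity itself. That cost is invisible when the distribution is held fixed and the model converges. As in the work of Robins and Ritov [10], it appears only in bounds that are uniform over hard prediction problems.

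One might expect the cost to be negligible when $n'\gg n$, since the trial then adds a vanishing fraction of the training data. We show that this is false and that the correct condition is $n'\gg n^2$. Our main result is an example that defeats all modular analyses at once, including those that use many scores, fine-tune a historical model, or apply machine learning to the raw trial data. Our second result is a matching upper bound, attained by one score. Together they give the order of the cost. To our knowledge, neither this order nor the threshold was previously known. (The scaling $n'=n^2$ appears in [4] as an illustration for consistent learners. A quadratic comparison of a different kind arises in linear regression under covariate shift [11].)

Several of our tools come from other fields. The example uses threshold decoding and its square-root transition window from channel coding [12]. The idea that a short message cannot preserve an unidentified signal comes from information-constrained learning [13]; see also [14]. The upper bound uses the shuffling device of sample amplification [15]. It also controls posterior covariances by increments of a learning curve, in the spirit of [16].

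## 2 Setting and Notation

The trial data $(\mathbf X,\mathbf W,\mathbf Y)$ consist of $n$ IID subjects. The treatment $W\in\{0,1\}$ is independent of $(X,Y_0,Y_1)$, with known $\pi_w=P(W=w)\in(0,1)$, and $Y=Y_W$. The historical data $H=(\mathbf X',\mathbf Y')$ consist of $n'$ controls independent of the trial. Write
$$\xi(w)=\frac{w-\pi_1}{\sqrt{\pi_0\pi_1}},\qquad \xi_i=\xi(W_i).$$

Fix $K>1$ and a distribution $\lambda$ on $[-1,1]$ with mean $\bar y$ and variance $\sigma^2>0$. Let $Q$ be any distribution on a standard Borel covariate space, and put $\Lambda=Q\otimes\lambda$. Let $\mathcal F$ be the set of probability densities $f$ with respect to $\Lambda$ such that
$$1/K\le f(x,y)\le K.$$
This forces the outcome to be noisy. It restricts neither the dimension of $X$ nor the smoothness of the regression function.

We evaluate power in the case most favorable to a historical model. Both $(X',Y')$ and $(X,Y_0)$ have density $f\in\mathcal F$, and
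$$Y_1=Y_0+\tau,\qquad \tau=h/\sqrt{n\pi_0\pi_1},$$
for a fixed $h>0$. A test $\varphi$ may use $H$, the trial data and an independent random seed $\omega$. Its rejection probability in this setting is $\operatorname{Pow}_f(\varphi)$.

The null hypothesis $\mathcal N$ consists of all trial distributions with $\mathbb E[Y_1]=\mathbb E[Y_0]$ that satisfy $|Y_w|\le2$ and $\mathbb E[\mathbb V[Y_w|X]]\ge\sigma^2/(2K)$ for both $w$. A test is **valid** if it rejects with probability at most $\alpha\in(0,1)$ under every distribution in $\mathcal N$ and for every fixed value of $H$. This is strict type-I error control: it assumes nothing about the historical data.

Let $\Phi$ be the standard normal CDF and $z=\Phi^{-1}(1-\alpha)$. For a model $m$ with values in $[-1,1]$, define
$$R_f(m)=\int (y-m(x))^2f\,d\Lambda\in[\sigma^2/K,\,4],\qquad \beta(r)=\Phi(h/\sqrt r-z).$$

Positive constants $c,C$ may change from line to line. They depend only on $\alpha,h,\pi_1,\lambda,K$ and, in Theorem 1, on its fixed parameters $s,\delta$. In particular they do not depend on $Q$. We assume throughout that $n$ exceeds such a constant.

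## 3 Modular Analyses

**Definition.** A test is **$B$-modular** if it has the form $\psi(S,\mathbf X,\mathbf W,\mathbf Y,\omega)$, where the summary $S=S(H,\mathbf X,\omega)$ takes at most $2^B$ values.

The holder of the historical data may thus inspect the trial's baseline covariates and return any $B$ bits. These could be a table of prognostic scores or the weights of a fitted model. The trial analyst may then use the summary and the raw trial data in any way.

The simplest example is prognostic adjustment with the slope on the score fixed at one:
$$T(m)=\frac{\sum_i\xi_i\,(Y_i-m(X_i))}{\big(\sum_i\xi_i^2\,(Y_i-m(X_i))^2\big)^{1/2}},\tag{1}$$
with $0/0=0$. The **score-adjusted test** rejects when $T(m)>z+C/\sqrt n$. By Lemma A.1, a suitable $C$ makes it valid for every $m$ learned from $H$. Given $m$, its power is $\beta(R_f(m))+O(n^{-1/2})$. If the scores are multiples of $1/n$, the test is $B_n$-modular with $B_n=n\lceil\log_2(2n+1)\rceil$.

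### 3.1 Statistical Properties

#### 3.1.1 Superiority of a Joint Analysis

Fix $\delta\in(0,1/2]$ and a function $s$ on $[-1,1]$ with
$$\int s\,d\lambda=0,\qquad |s|\le1-1/K,\qquad b:=\int y\,s(y)\,d\lambda\ne0.$$
The function $s(y)=(1-1/K)(y-\bar y)/2$ always qualifies. In our example the outcome variance is $\sigma^2$, and the true prognostic score reduces it to $\sigma_*^2=\sigma^2-b^2$. Define
$$\beta_{\rm un}=\beta(\sigma^2),\qquad \beta_{\rm or}=\beta(\sigma_*^2),\qquad \beta_\delta=\Phi\Big(\frac{\delta h}{\sigma}+\frac{(1-\delta)h}{\sigma_*}-z\Big).$$
The first two are the limiting powers of the unadjusted and oracle-adjusted tests. The third lies strictly between them and tends to $\beta_{\rm or}$ as $\delta\to0$.

**Theorem 1.** *Let $n'\ge n$ and $1\le B\le e^{cn}$. For some $d\le Cn'(1+B/n)$, with $Q$ uniform on $\{-1,1\}^d$, there are densities $f_1,\dots,f_M\in\mathcal F$ and a valid test $\varphi^*$ with the following property. For any valid $B$-modular test $\varphi$, put*
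$$P^*=\min_\theta\operatorname{Pow}_{f_\theta}(\varphi^*),\qquad \bar P=\frac1M\sum_\theta\operatorname{Pow}_{f_\theta}(\varphi).$$
*Then*
$$P^*-\bar P\ \ge\ c\min\Big\{1,\frac n{\sqrt{n'}}\Big\}-\frac C{\sqrt n}.\tag{2}$$
*Moreover, with $r_n=Ce^{-cn^2/n'}+C/\sqrt n$,*
$$\bar P\le\beta_{\rm un}+r_n,\qquad P^*\ge\beta_\delta-r_n.\tag{3}$$

The proof is in Appendix A.3. When $n'=o(n^2)$, display (3) says that modular analyses gain nothing from the covariates, even if their designer knows the list $f_1,\dots,f_M$. The joint analysis gains nearly everything.

In the example, one of many candidate markers is prognostic. The historical log-likelihood of the right marker falls slightly short of the level needed to identify it. This log-likelihood fluctuates on the scale $\sqrt{n'}$, while the trial adds an amount of order $n$. If $n\gg\sqrt{n'}$, the trial reliably closes a gap that chance almost never closes. Before the trial outcomes are known, however, exponentially many candidates remain plausible, and a summary cannot retain the evidence for all of them.

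#### 3.1.2 Optimality With Enough Historical Controls

No example can produce a loss of larger order, and a single score suffices to show it.

**Theorem 2.** *For every $Q$, every $n'\ge1$ and every valid test $\varphi$, there is a randomized learning algorithm that maps $H$ alone to a model $m$, with values in $[-1,1]\cap n^{-1}\mathbb Z$, whose score-adjusted test $\varphi_m$ satisfies*
$$\operatorname{Pow}_f(\varphi_m)\ \ge\ \operatorname{Pow}_f(\varphi)-C\Big(\frac n{\sqrt{n'}}+\frac1{\sqrt n}\Big)\qquad\text{for all }f\in\mathcal F.$$

The proof is in Appendix A.4. The model need not be consistent. The competing test need not be regular, asymptotically linear, or based on an estimator.

#### 3.1.3 The Required Historical Sample Size

Define the cost of modularity as
$$\Delta(n,n',B)=\sup_Q\ \sup_{\varphi^*\text{ valid}}\ \inf_{\varphi\text{ valid, }B\text{-modular}}\ \sup_{f\in\mathcal F}\ \big[\operatorname{Pow}_f(\varphi^*)-\operatorname{Pow}_f(\varphi)\big].$$
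The two theorems give its order.

**Corollary 3.** *If $n'\ge n$ and $B_n\le B\le e^{cn}$, then*
$$c\min\Big\{1,\frac n{\sqrt{n'}}\Big\}-\frac C{\sqrt n}\ \le\ \Delta(n,n',B)\ \le\ C\min\Big\{1,\frac n{\sqrt{n'}}\Big\}+\frac C{\sqrt n}.$$
*In particular, as $n\to\infty$, $\Delta\to0$ if and only if $n'/n^2\to\infty$.*

Passing from one score to exponentially many therefore leaves the worst-case order unchanged.

The restriction $B\le e^{cn}$ is sharp up to the constant in the exponent when $\lambda$ has finite support. In that case, $(2|\operatorname{supp}\lambda|)^n$ bits can list the decision of $\varphi^*$ for every value of $(\mathbf W,\mathbf Y)$ possible under the alternatives. The analyst follows the list and does not reject at unlisted values. This test is valid and loses no power.

## 4 Worked Example

Take $\lambda$ uniform on $[-1,1]$, $K=2.5$ and $s(y)=0.6\operatorname{sign}(y)$. The true score then has $R^2=b^2/\sigma^2=0.27$, within the range that [1] considers realistic. Let $\alpha=0.025$ and $\delta=0.1$, and size the trial for 80% unadjusted power. Suppose $n'=\lfloor n^{1.9}\rfloor$, so that the trial is a vanishing fraction of all the data. In the limit, every modular analysis in Theorem 1 has average power at most 80%, while the joint analysis has power about 90%.

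In terms of sample size, the gap can be arbitrarily large. As $\delta\to0$, $\beta_\delta$ approaches the power of an unadjusted trial $1/(1-R^2)$ times as large. Taking $\lambda$ uniform on $\{1-1/K\le|y|\le1\}$ and $s(y)=(1-1/K)\operatorname{sign}(y)$ gives $R^2\ge(1-1/K)^4$, which tends to one as $K\to\infty$.

## 5 Discussion

These results show how far the optimality theorem of [1] can be extended. Its consistency assumption can be dropped if $n'\gg n^2$, and then one score suffices. Otherwise no modular procedure within the stated budget has such a guarantee. For orientation, $n/\sqrt{n'}$ is about 5 in both the simulations and the case study of [1]. Our constants are not explicit, so this does not quantify a loss in those settings.

The lower bound describes a worst case. Its markers are high-order interactions, their number is tuned to $n'$, and the joint test searches all of them. Some tuning is unavoidable. For a fixed prior on $\mathcal F$, the increments in (13) below telescope, so the error there averages to $O(n/N+n^{-1/2})$ over $N\le n'<2N$. When $n'\gg n$, large losses thus occur only where the learning curve drops abruptly.

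The algorithm in Theorem 2 comes from a minimax argument and depends on the competing test, so the theorem does not endorse any particular learner. We have assumed simple randomization, bounded density ratios and an additive effect, which is stronger than a constant difference in conditional means. Heterogeneous effects and covariate-adaptive designs are not covered. The remainder $n^{-1/2}$ also leaves the exact order of $\Delta$ undetermined once $n'$ reaches order $n^3$.

## Appendix A: Mathematical Results

We use two forms of the Berry–Esseen theorem [17]. Suppose independent centered variables have total variance $J>0$ and total absolute third moment $\mu_3$. Then their sum is within $C\mu_3/J^{3/2}$ of $N(0,J)$ in Kolmogorov distance, and within $C\mu_3/J$ in Wasserstein-1 distance.

### A.1 The score-adjusted statistic

**Lemma A.1.** *Fix $m$ with values in $[-1,1]$, and compute (1) on $N$ trial subjects, where $cn\le N\le n$. In Kolmogorov distance, $T(m)$ is within $C/\sqrt n$ of $N(0,1)$ under every distribution in $\mathcal N$. Under the alternative $f$, it is within $C/\sqrt n$ of the normal law with mean $h\sqrt{N/n}/\sqrt{R_f(m)}$ and variance one.*

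*Proof.* The variables $U_i=\xi_i(Y_i-m(X_i))$ are bounded. Put $r=\mathbb E[U_i^2]$. Under $\mathcal N$, $\mathbb E[U_i]=0$ and $r\ge\sigma^2/(2K)$. Under $f$, $\mathbb E[U_i]=h/\sqrt n$ and $r=R_f(m)+O(n^{-1/2})$.

Write $T=A/\sqrt{1+D}$, where $A=\sum U_i/\sqrt{Nr}$ and $D=\sum U_i^2/(Nr)-1$. By Hoeffding's inequality, $|D|\le N^{-1/3}$ except with probability $O(N^{-1/2})$. On that event, for $|x|\le N^{1/6}$,
$$|x\sqrt{1+D}-x-xD/2|\le N^{-1/2}.$$
Hence, up to $O(N^{-1/2})$, $P(T\le x)$ lies between the two values $P(A-xD/2\le x\pm N^{-1/2})$.

The variable $A-xD/2$ is $N^{-1/2}$ times a sum of uniformly bounded IID terms. Its mean $\mathbb E[A]$ is bounded, and its variance is $1+O((1+|x|)/\sqrt N)$. Berry–Esseen and the Gaussian decay of $\Phi'$ give
$$P(T\le x)=\Phi(x-\mathbb E[A])+O(N^{-1/2}).$$
Monotonicity extends this to $|x|>N^{1/6}$. ∎

### A.2 Learning curves and power

Let $\Pi$ be a finitely supported prior on $\mathcal F$. Draw $f\sim\Pi$, and then draw $Z_1,Z_2,\dots$ IID from $f$. Given $Z_1,\dots,Z_N$, let $p_N$ be the posterior mean of $f$, and let $\Gamma_N(\zeta,\zeta')$ be the posterior covariance of $f(\zeta)$ and $f(\zeta')$. Norms of functions are taken in $L^2(\Lambda)$ or $L^2(\Lambda\otimes\Lambda)$. The **learning curve** of $\Pi$ is
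$$e_N=\mathbb E\|f-p_N\|^2\in[0,K^2].$$
Since $p_N$ is a martingale, $e_N-e_{N+j}=\mathbb E\|p_{N+j}-p_N\|^2$.

**Lemma A.2.** *For every $N\ge0$,*
$$K^{-1}\,\mathbb E\|\Gamma_N\|^2\ \le\ e_N-e_{N+1}\ \le\ K^{5/2}/\sqrt{N+1}.$$

*Proof.* Bayes' rule gives $p_{N+1}-p_N=\Gamma_N(Z_{N+1},\cdot)/p_N(Z_{N+1})$. The conditional density of $Z_{N+1}$ is $p_N\le K$, which proves the first inequality.

For the second, insert one draw from $\Lambda$ at a uniformly random position among $Z_1,\dots,Z_N$. Given $f$, the padded sample has likelihood ratio $(N+1)^{-1}\sum_i1/f(\zeta_i)$ with respect to a real sample of size $N+1$. Under the real sample this ratio has mean one and variance at most $K/(N+1)$. The total variation distance is therefore at most $\sqrt{K/(N+1)}$.

Applying $p_{N+1}$ to the padded sample gives an estimator that uses only $N$ real observations, so its Bayes risk is at least $e_N$. The loss is at most $K^2$, so that risk is at most $e_{N+1}+K^2\sqrt{K/(N+1)}$. ∎

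**Lemma A.3.** *Let $\varphi$ be a test of the trial data alone with level $\alpha$ on $\mathcal N$. Put $p=p_0$ and $m(x)=\int y\,p(x,y)\,d\lambda\big/\int p(x,y)\,d\lambda$. Then*
$$\int\operatorname{Pow}_f(\varphi)\,d\Pi\le\int\beta(R_f(m))\,d\Pi+C\Big[(e_0-e_n)+\sqrt{e_0-e_1}+\sqrt{e_{n-2}-e_{n-1}}+n^{-1/2}\Big].$$
*In particular, a point-mass prior gives*
$$\operatorname{Pow}_f(\varphi)\le\beta\big(\mathbb E_f[\mathbb V_f[Y_0|X]]\big)+C/\sqrt n.\tag{4}$$

*Proof.* **Step 1: nearby null distributions.** Let $V=R_p(m)$ and
$$a(x,y)=-h\,(y-m(x))\,p(x,y)/V.$$
This function is bounded, and
$$\int a(x,y)\,d\lambda(y)=0,\qquad \int y\,a\,d\Lambda=-h,\qquad J_0:=\int\frac{a^2}p\,d\Lambda=\frac{h^2}V.$$

For each $f$, define a trial distribution in which $(X,Y_w-\tau w)$ has density $f+\xi(w)a/\sqrt n$. Both densities have the same covariate marginal, so we may take $Y_0$ and $Y_1$ independent given $X$. For large $n$ the densities are at least $1/(2K)$, and $\tau\le1$. The average effect is $\tau-(\xi(1)-\xi(0))h/\sqrt n=0$. This distribution therefore belongs to $\mathcal N$.

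Mix both the nulls and the alternatives over $\Pi$. All expectations below are under the mixed alternative, where $Z_i=(X_i,Y_i-\tau W_i)$ are IID given $f$ and independent of $\mathbf W$. Let $\langle\cdot\rangle$ denote the posterior average given $Z_1,\dots,Z_n$, and let $g_i=a(Z_i)/f(Z_i)$. The likelihood ratio of the mixed null to the mixed alternative is
$$L=\Big\langle\prod_i(1+\xi_ig_i/\sqrt n)\Big\rangle.$$
The level condition gives $\mathbb E[\varphi L]\le\alpha$. So for any $\kappa>0$,
$$\mathbb E[\varphi]\le\kappa\alpha+\mathbb E[(1-\kappa L)_+].\tag{5}$$

**Step 2: replacing $g$ by its posterior mean.** Define
$$\hat g=\langle g\rangle,\qquad J=|\hat g|^2/n,\qquad \hat L=\prod_i(1+\xi_i\hat g_i/\sqrt n).$$
Let $\Sigma$ be the posterior covariance matrix of $g$, and put $\rho=\|\Sigma\|_F/n$. Let $\tilde g,\tilde g'$ be independent posterior copies of $g-\hat g$. The variables
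$$A=\tilde g\cdot\hat g/n,\qquad A'=\tilde g'\cdot\hat g/n,\qquad D=\tilde g\cdot\tilde g'/n$$
are bounded. For vectors $x,x'$ with bounded entries, averaging over $\mathbf W$ gives
$$\mathbb E_{\mathbf W}\prod_i\Big(1+\frac{\xi_ix_i}{\sqrt n}\Big)\Big(1+\frac{\xi_ix_i'}{\sqrt n}\Big)=\prod_i\Big(1+\frac{x_ix_i'}n\Big)=e^{x\cdot x'/n}+O(1/n).$$
Consequently,
$$\mathbb E_{\mathbf W}(L-\hat L)^2=e^J\Big[(\langle e^A\rangle-1)^2+\big\langle e^{A+A'}(e^D-1)\big\rangle\Big]+O(1/n).$$

We have $\langle A\rangle=0$ and $\langle A^2\rangle=\hat g^\top\Sigma\hat g/n^2\le C\rho$. The first term in brackets is therefore at most $C\rho^2$. For the second, use $e^D-1\le D+CD^2$, the identity $\langle D^2\rangle=\rho^2$, and Cauchy–Schwarz:
$$\langle e^{A+A'}D\rangle=\frac{|\langle(e^A-1)\tilde g\rangle|^2}n\le\frac{\|\Sigma\|_{\rm op}}n\big\langle(e^A-1)^2\big\rangle\le C\rho^2.$$
Thus $\mathbb E(L-\hat L)^2\le C\,\mathbb E[\rho^2]+C/n$.

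By exchangeability, $\mathbb E[\rho^2]\le C/n+\mathbb E[\Sigma_{12}^2]$. Let $\langle\cdot\rangle^\circ$ and $\Gamma^\circ$ refer to the posterior given only $Z_3,\dots,Z_n$, and put $F=\langle f(Z_1)f(Z_2)\rangle^\circ$. Bayes' rule gives
$$\Big\langle\frac1{f(Z_1)f(Z_2)}\Big\rangle=\frac1F,\qquad \Big\langle\frac1{f(Z_1)}\Big\rangle=\frac{\langle f(Z_2)\rangle^\circ}F,$$
and hence
$$\Sigma_{12}=a(Z_1)\,a(Z_2)\,\Gamma^\circ(Z_1,Z_2)/F^2.$$
Here $F\ge K^{-2}$, and the conditional density of $(Z_1,Z_2)$ is at most $K^2$. So $\mathbb E[\Sigma_{12}^2]\le C\,\mathbb E\|\Gamma_{n-2}\|^2$, and Lemma A.2 yields
$$\mathbb E|L-\hat L|\le C\big(\sqrt{e_{n-2}-e_{n-1}}+n^{-1/2}\big).\tag{6}$$

**Step 3: normal approximation.** Taylor expansion gives
$$\log\hat L=n^{-1/2}\sum_i\xi_i\hat g_i-\frac J2-\frac1{2n}\sum_i(\xi_i^2-1)\hat g_i^2+O(n^{-1/2}).$$
Condition on the $Z_i$. The third term has mean absolute value $O(n^{-1/2})$. The first term is within $C/\sqrt n$ of $N(0,J)$ in Wasserstein distance, because $\sum|\hat g_i|^3\le CnJ$. The map $x\mapsto(1-\kappa e^x)_+$ is 1-Lipschitz. Therefore
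$$\mathbb E[(1-\kappa\hat L)_+]\le\mathbb E[G(J)]+C/\sqrt n,\tag{7}$$
where $G(x)=\mathbb E[(1-\kappa e^{U})_+]$ for $U\sim N(-x/2,x)$. For $x>0$,
$$G(x)=\Phi\Big(\frac{x/2-\log\kappa}{\sqrt x}\Big)-\kappa\,\Phi\Big(\frac{-x/2-\log\kappa}{\sqrt x}\Big).$$

Choose $\log\kappa=z\sqrt{J_0}-J_0/2$. Then $\kappa\alpha+G(J_0)=\beta(V)$, and both $\kappa$ and $J_0$ lie in $[c,C]$. The function $G$ is bounded and has uniformly bounded first and second derivatives on $[J_0/2,2J_0]$. Hence
$$G(x)\le G(J_0)+G'(J_0)(x-J_0)+C(x-J_0)^2\qquad\text{for all }x\ge0.\tag{8}$$

**Step 4: comparing $J$ with $J_0$.** By Bayes' rule, $\hat g_i=a(Z_i)/p^{(i)}(Z_i)$, where $p^{(i)}$ is the posterior mean of $f$ with $Z_i$ left out. This $p^{(i)}$ is also the conditional density of $Z_i$ given the other observations. Since $\mathbb E[p_{n-1}]=p$,
$$\mathbb E[J]-J_0=\mathbb E\int a^2\Big(\frac1{p_{n-1}}-\frac1p\Big)d\Lambda=\mathbb E\int\frac{a^2(p_{n-1}-p)^2}{p^2\,p_{n-1}}\,d\Lambda\in[0,\,C(e_0-e_n)].$$

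Let $\bar J=n^{-1}\sum_i(a/p)^2(Z_i)$. Jensen's inequality gives
$$\mathbb E(J-\bar J)^2\le C\,\mathbb E\|p_{n-1}-p\|^2\le C(e_0-e_n).$$
For any function $\nu$ bounded by a constant, Cauchy–Schwarz and Lemma A.2 give
$$\mathbb V_\Pi\Big[\int\nu f\,d\Lambda\Big]\le C\|\Gamma_0\|\le C\sqrt{e_0-e_1}.\tag{9}$$
Thus $\bar J$ has mean $J_0$ and variance at most $C/n+C\sqrt{e_0-e_1}$. Substituting into (8),
$$\mathbb E[G(J)]\le G(J_0)+C\big[(e_0-e_n)+\sqrt{e_0-e_1}+1/n\big].$$

Together with (5)–(7), this proves the lemma with $\beta(V)$ in place of $\int\beta(R_f(m))\,d\Pi$. Finally, $R_f(m)$ has prior mean $V$, and (9) bounds its prior variance. Since $\beta''$ is bounded on $[\sigma^2/K,4]$, the two quantities differ by at most $C\sqrt{e_0-e_1}$. ∎

If the test has level only $\alpha+\epsilon$, the bound increases by at most $C\epsilon$ through (5). The comparisons in Theorems 1 and 2 therefore extend to approximately valid competitors with this extra error.

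### A.3 Proof of Theorem 1

**The example.** Let $\chi$ be a function of $X$ that is a uniform sign under $Q$. Under the density $f=1+\chi s$, the variable $\log f(X,Y)$ is bounded, with mean $I>0$ and variance $v>0$. Its law depends only on $\lambda$ and $s$. Put $\gamma=\delta\pi_0I/4$, and let $\eta\in(0,\gamma/8]$ be a constant to be chosen at the end. Assume $B\le e^{\eta n/4}$, and set
$$u=n'I+\gamma n,\qquad u'=u-3\eta n,\qquad M=\lceil e^{u-\eta n}\rceil,\qquad k=\lceil B/(\eta n)\rceil.$$
Then
$$e^{u'}/M\le\varepsilon:=e^{-2\eta n},\qquad u'\ge n'I+\gamma n/2.$$

We use the polynomial construction of limited independence [18]. Identify $1,\dots,M$ with distinct elements of the field with $2^{\lceil\log_2M\rceil}$ elements. Let $X$ list the coefficients of a uniformly random polynomial of degree less than $2k$ over this field. This takes $d=2k\lceil\log_2M\rceil\le Cn'(1+B/n)$ independent bits. Let $\chi_\theta(X)\in\{-1,1\}$ encode the first bit of the polynomial's value at $\theta$. By interpolation, any $2k$ of the markers $\chi_\theta$ are independent uniform signs.

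Define
$$f_\theta(x,y)=1+\chi_\theta(x)\,s(y)\in\mathcal F.$$
Its marginals are $Q$ and $\lambda$, its regression function is $\bar y+b\chi_\theta$, and its mean residual variance is $\sigma_*^2$. Write $P_\theta$ for the law of all the data under the alternative $f_\theta$, and put
$$\ell_\theta=\sum_{i\le n'}\log f_\theta(X_i',Y_i').$$
The law of $\ell_\theta$ under $P_\theta$ does not depend on $\theta$ or $\eta$. Let $\ell$ denote a variable with this law.

**Step 1: the joint test.** Split the trial into a first block of $\lceil\delta n\rceil=\delta_nn$ subjects and a second block containing the rest.

If some $\ell_\theta$ exceeds $u$, select the smallest such index and use the model $\bar y+b\chi_\theta$ in both blocks. Otherwise use the constant model $\bar y$ in the first block. In that case, add the log-likelihood of the first block's controls to each $\ell_\theta$, and apply the same selection rule to choose the model for the second block. If again nothing is selected, use $\bar y$. We set $s=0$ outside $[-1,1]$, so that the rule is always defined.

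Let $T_1,T_2$ be the statistics (1) in the two blocks. Following the combination rule of [19], $\varphi^*$ rejects when
$$\sqrt{\delta_n}\,T_1+\sqrt{1-\delta_n}\,T_2>z+C/\sqrt n.$$
To check validity, fix $H$ and a distribution in $\mathcal N$. Apply Lemma A.1 to $T_2$ given the first block, and then to $T_1$. The combined statistic is within $O(n^{-1/2})$ of $N(0,1)$, so a suitable $C$ makes $\varphi^*$ valid.

Now work under $P_\theta$. For $\theta'\ne\theta$ we have $\int f_\theta f_{\theta'}\,d\Lambda=1$, so the likelihood of $\theta'$ has expectation one at both selection times. By Markov's inequality, a wrong index ever exceeds $u$ with probability at most $2Me^{-u}\le4e^{-\eta n}$. The first block's contribution to the log-likelihood of $\theta$ has mean at least $4\gamma n$. By Hoeffding's inequality, it exceeds $2\gamma n$ except with probability $e^{-cn}$.

Outside these exceptional events, the prediction errors of the two models are at most
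$$\begin{cases}(\sigma_*^2,\sigma_*^2)&\text{if }\ell_\theta>u,\\ (\sigma^2,\sigma_*^2)&\text{if }u-2\gamma n<\ell_\theta\le u,\\ (\sigma^2,\sigma^2)&\text{otherwise.}\end{cases}$$
These bounds depend only on $H$. Applying Lemma A.1 to the second block and then the first gives
$$P^*\ge\beta_{\rm un}+(\beta_\delta-\beta_{\rm un})P(u-2\gamma n<\ell\le u)+(\beta_{\rm or}-\beta_{\rm un})P(\ell>u)-C/\sqrt n.\tag{10}$$

**Step 2: a summary loses evidence that is not yet decisive.** Let $\varphi=\psi(S,\mathbf X,\mathbf W,\mathbf Y,\omega)$ be valid and $B$-modular. Let $P_0$ be the law of the data under the alternative $f\equiv1$. Then $dP_\theta/dP_0=e^{\ell_\theta+\tilde\ell_\theta}$, where
$$\tilde\ell_\theta=\sum_{i\le n}\log f_\theta(X_i,Y_i-\tau W_i).$$
For each possible value $j$ of the summary, define
$$\Psi_\theta(j)=\mathbb E_0\big[e^{\tilde\ell_\theta}\psi(j,\mathbf X,\mathbf W,\mathbf Y,\omega)\,\big|\,\mathbf X,\omega\big]\in[0,1].$$
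Put $w_\theta=e^{\ell_\theta}\mathbf 1\{\ell_\theta\le u'\}$. Under $P_0$, the pair $(\mathbf W,\mathbf Y)$ is independent of $(H,\mathbf X,\omega)$. Hence
$$\mathbb E_\theta[\varphi\,\mathbf 1\{\ell_\theta\le u'\}]=\mathbb E_0[w_\theta\Psi_\theta(S)].$$

Condition on $(\mathbf X,\mathbf Y',\omega)$ under $P_0$. The $w_\theta$ are then identically distributed and $2k$-wise independent. They lie in $[0,e^{u'}]$ and have a common mean $q=q(\mathbf Y')\le1$, so their variance is at most $e^{u'}$. For each fixed $j$, consider
$$A_j=\frac1M\sum_\theta\Psi_\theta(j)\,(w_\theta-q).$$
Its summands are centered and bounded by $\varepsilon$, and their variances add up to at most $\varepsilon$.

If the summands were fully independent, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ would give $\mathbb E[\cosh(A_j/\sqrt\varepsilon)]\le e$. It would follow that
$$\mathbb E[A_j^{2k}]\le e\,(2k)!\,\varepsilon^k.$$
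Each term in the expansion of this moment involves at most $2k$ summands, so the same bound holds under $2k$-wise independence. Summing over the at most $2^B$ values of $j$,
$$\mathbb E_0|A_S|\le\big(2^B\,e\,(2k)!\,\varepsilon^k\big)^{1/(2k)}\le4k\,e^{\eta n/2}\sqrt\varepsilon\le Ce^{-\eta n/4}.$$
With $\tilde L=M^{-1}\sum_\theta e^{\tilde\ell_\theta}$, we conclude that
$$\frac1M\sum_\theta\mathbb E_\theta[\varphi\,\mathbf 1\{\ell_\theta\le u'\}]\le\mathbb E_0[q\,\varphi\,\tilde L]+Ce^{-\eta n/4}.\tag{11}$$

**Step 3: the trial alone cannot find the marker.** Split $\tilde L=\tilde L_1+\tilde L_2$, where $\tilde L_1$ contains the terms with $\tilde\ell_\theta\le u'$. Given $(\mathbf W,\mathbf Y)$ under $P_0$, the terms are pairwise independent and $\tilde L$ has mean one. The conditional variance of $\tilde L_1$ is at most $\varepsilon$, as in Step 2.

Since $n'\ge n$, we have $u'\ge nI+\gamma n/2$. Hoeffding's inequality gives $\mathbb E_0[\tilde L_2]=P_\theta(\tilde\ell_\theta>u')\le e^{-cn}$. Hence
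$$\mathbb E_0|\tilde L-1|\le\sqrt\varepsilon+2e^{-cn}.$$

Apply (4) with $f\equiv1$ for each fixed $H$. Since $\mathbb E_0[q]=P(\ell\le u')$,
$$\mathbb E_0[q\varphi]\le\beta_{\rm un}P(\ell\le u')+C/\sqrt n.$$
Apply (4) again, with $f=f_\theta$ and for each fixed $H$:
$$\mathbb E_\theta[\varphi\,\mathbf 1\{\ell_\theta>u'\}]\le\beta_{\rm or}P(\ell>u')+C/\sqrt n.$$
Combining the last three displays with (11) yields
$$\bar P\le\beta_{\rm un}+(\beta_{\rm or}-\beta_{\rm un})P(\ell>u')+C/\sqrt n.\tag{12}$$

**Step 4: comparison.** Put $\ell^\circ=\ell-n'I$ and $t=n/\sqrt{n'}$. Hoeffding's inequality gives $P(|\ell^\circ|\ge\gamma n/2)\le2e^{-ct^2}$, so (10) and (12) imply (3).

Subtracting (12) from (10) gives
$$P^*-\bar P\ge(\beta_\delta-\beta_{\rm un})\,P(|\ell^\circ|<\gamma n)-P\big((\gamma-3\eta)n<\ell^\circ\le\gamma n\big)-C/\sqrt n.$$
Apply Berry–Esseen, whose error here is $C/\sqrt{n'}\le C/\sqrt n$. Up to that error, the first probability is
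$$2\Phi(\gamma t/\sqrt v)-1\ge c_1\min\{1,t\},$$
and the second is at most
$$\frac{3\eta t}{\sqrt v}\,\Phi'\Big(\frac{\gamma t}{2\sqrt v}\Big)\le C_1\eta\min\{1,t\}.$$
The constants $c_1,C_1$ do not depend on $\eta$. Choosing $\eta\le\gamma/8$ so that $C_1\eta\le c_1(\beta_\delta-\beta_{\rm un})/2$ proves (2). ∎

### A.4 Proof of Theorem 2

**Step 1: a fixed prior.** Let $\Pi$ be a finitely supported prior with learning curve $e_N$. Given $H$, the test $\varphi$ has level $\alpha$. Apply Lemma A.3 with the posterior in the role of the prior, and call the resulting model $m_H$.

Averaged over $H$, the posterior's learning curve at $j$ equals $e_{n'+j}$. By Jensen's inequality, the prior-average power of $\varphi$ exceeds $\mathbb E[\beta(R_f(m_H))]$ by at most
$$C\Big[(e_{n'}-e_{n'+n})+\sqrt{e_{n'}-e_{n'+1}}+\sqrt{e_{n'+n-2}-e_{n'+n-1}}+n^{-1/2}\Big].\tag{13}$$
Lemma A.2 bounds this by $C(n/\sqrt{n'}+n'^{-1/4}+n^{-1/2})$. Since $n'^{-1/4}\le n/\sqrt{n'}+1/n$, it is at most
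$$\epsilon_n:=C\big(n/\sqrt{n'}+n^{-1/2}\big),$$
uniformly in $\Pi$.

**Step 2: removing the prior.** We use the standard compactness argument for decision rules [20]. The set $\mathcal A=\{m\in L^2(Q):|m|\le1\}$ is compact and metrizable in the weak topology. The map $m\mapsto R_f(m)$ is convex and norm-continuous, hence weakly lower semicontinuous. Thus $m\mapsto\beta(R_f(m))$ is bounded and upper semicontinuous.

A randomized learning algorithm is a Markov kernel $\mathcal M$ from historical datasets to $\mathcal A$. Modulo $\Lambda^{n'}$-null sets, these kernels form a convex, weak-$*$ compact subset of the dual of $L^1(\Lambda^{n'};C(\mathcal A))$. For each $f$, the payoff
$$U(\mathcal M,f)=\mathbb E_f\Big[\int\beta(R_f(m))\,\mathcal M(dm\mid H)\Big]-\operatorname{Pow}_f(\varphi)$$
is affine in $\mathcal M$. It is also upper semicontinuous, because its integrand is a decreasing limit of continuous functions of $m$.

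Fan's minimax theorem [21] allows the maximum and infimum to be exchanged for a payoff that is affine in each argument on convex sets, provided the maximizing set is compact and the payoff is upper semicontinuous on it. With $\Pi$ ranging over finitely supported priors, Step 1 gives
$$\max_{\mathcal M}\inf_fU(\mathcal M,f)=\inf_\Pi\max_{\mathcal M}\int U(\mathcal M,f)\,d\Pi\ \ge\ -\epsilon_n.$$

Take a maximizing $\mathcal M$. Since $L^2(Q)$ is separable, we can choose versions of the elements of $\mathcal A$ for which $(m,x)\mapsto m(x)\in[-1,1]$ is jointly measurable. Rounding $m$ to a multiple of $1/n$ changes $R_f(m)$ by $O(1/n)$. By Lemma A.1, the resulting score-adjusted test is valid and has power at least $\operatorname{Pow}_f(\varphi)-\epsilon_n-C/\sqrt n$ at every $f\in\mathcal F$. ∎
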